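# Lower bounds for Wasserstein gradient descent under generalized geodesic convexity and smoothness, with applications to silver stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Roy, Siegel and Bhattacharya showed that the silver stepsize schedule accelerates Wasserstein gradient descent (WGD) for convex smooth potential energies. They proposed convexity and smoothness along generalized geodesics as the conditions behind this. We show that these conditions alone do not allow WGD to be accelerated.

For measures on the real line, constant stepsizes are exactly optimal. The best-iterate bound $LW_2^2(\mu_0,\mu_*)/(2(n+1))$ cannot be improved by any method that moves particles only along their past gradients, including momentum methods. With condition number $\kappa$, the contraction factor $(\kappa-1)/(\kappa+1)$ cannot be improved by any real stepsizes. The first lower bound extends to every dimension when smoothness is required at one base and the method has bounded coefficients. On the Bures–Wasserstein space of every dimension, we prove an $\Omega(1/n)$ bound for bounded nonnegative stepsizes, with smoothness at all bases. Finally, we construct a convex smooth functional on the line for which silver stepsize WGD diverges exponentially.

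## 1 Introduction

Let $N$ be the space $\mathcal P_{2,ac}(\mathbb R^d)$ of probability densities with finite second moment, or its subset $BW(\mathbb R^d)$ of nonsingular Gaussians. We study the problem
$$\min_{\mu\in N}\mathcal F(\mu).$$
The basic first-order method for it is Wasserstein gradient descent,
$$\mu_{k+1}=(\mathrm{id}-h_k\operatorname{Grad}\mathcal F(\mu_k))_{\#}\mu_k. \tag{1.1}$$

In Euclidean space, the choice of stepsizes alone accelerates gradient descent. For smooth convex functions, the silver schedule improves the rate from $O(1/n)$ to $O(n^{-\log_2\rho})$, where $\rho=1+\sqrt2$ [AP25]. Following [MC26, YL26], Jeong and Hong [JH26] proved this rate optimal for predetermined schedules. Momentum gives $O(1/n^2)$ [Nes04].

Park, Roy, Siegel and Bhattacharya [PRSB25] brought the silver schedule to manifolds and to (1.1). Their analysis rests on an interpolation inequality, which they derive from generalized geodesic convexity at all bases and smoothness at one base. They ask what these conditions imply, and whether standard gradient descent can be accelerated for general problems.

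Other accelerated Wasserstein methods use more structure. The particle momentum methods of [TLG26] require the objective to be smooth as a function of a random variable. The methods of [NNP+26, UFF+26] add a proximal step that keeps the iterates in a convex set of transport maps. On the negative side, the obstructions in [HM21, CB22] come from negative curvature, which Wasserstein space does not have. The failure of (1.1) in [XL24] concerns loss of regularity for the nonsmooth KL divergence. This leaves the following question.

> Are convexity and smoothness along generalized geodesics enough to accelerate WGD, by stepsizes or by momentum?

**Main contribution.** The answer is negative in the following senses.

1. On $\mathcal P_{2,ac}(\mathbb R)$, we find the exact worst-case rates. No particle method (Definition 3.3) improves the best-iterate bound of WGD with stepsize $1/L$ (Theorem 4.1). Under $\alpha$-strong convexity, no real stepsizes improve the contraction obtained with $2/(L+\alpha)$ (Corollary 4.4). Particle methods with bounded coefficients need $\Omega(\kappa\log(1/\epsilon))$ gradients when $\kappa=L/\alpha\ge30$ (Theorem 4.2).
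2. On $\mathcal P_{2,ac}(\mathbb R^d)$, with convexity at all bases and smoothness at one, the optimal best-iterate rate of particle methods with bounded coefficients is $\Theta(1/n)$ (Theorem 4.1).
3. On $BW(\mathbb R^d)$, WGD with bounded nonnegative stepsizes has worst-case error $\Omega(1/n)$, even with convexity and smoothness at all bases (Theorem 4.5).
4. There is one functional on $\mathcal P_{2,ac}(\mathbb R)$, convex and smooth at all bases, on which silver stepsize WGD diverges exponentially (Corollary 5.1).

These bounds allow stepsizes chosen with full knowledge of the objective. To our knowledge, the best lower bounds previously available for these classes were those inherited from Euclidean space. In the convex case these are $n^{-\log_2\rho}$ for predetermined stepsizes and $n^{-2}$ for momentum, both in high dimension.

The obstruction is not curvature, since $\mathcal P_{2,ac}(\mathbb R)$ is flat. When a gradient step makes particles cross, optimal transport relabels them, and smoothness along generalized geodesics does not control the resulting change in each particle's gradient.

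## 2 Background

**Wasserstein geometry.** We refer to [AGS08] for the facts below. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu;\mathbb R^d)$. If $\mu\in\mathcal P_{2,ac}(\mathbb R^d)$ and $\nu$ has finite second moment, there is a unique optimal map $T_{\mu,\nu}$, and $W_2(\mu,\nu)=\|T_{\mu,\nu}-\mathrm{id}\|_\mu$. If $\nu$ also has a density, then $T_{\mu,\nu}\circ T_{\nu,\mu}=\mathrm{id}$. In this paper $T_{\mu,\nu}$ always denotes the optimal map.

The tangent space of $\mathcal P_{2,ac}(\mathbb R^d)$ at $\mu$ is the closure of the gradients of test functions. For $d=1$ this is all of $L^2(\mu)$. The tangent space of $BW(\mathbb R^d)$ consists of the affine maps with symmetric linear part. The gradient is the unique tangent vector satisfying
$$\mathcal F(\nu)=\mathcal F(\mu)+\langle\operatorname{Grad}\mathcal F(\mu),T_{\mu,\nu}-\mathrm{id}\rangle_\mu+o(W_2(\mu,\nu)),\qquad \nu\in N.$$
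On $\mathcal P_{2,ac}(\mathbb R^d)$, the functional $\frac12W_2^2(\cdot,\nu)$ has gradient $\mathrm{id}-T_{\mu,\nu}$ [AGS08, Corollary 10.2.7].

On the line, $Q_\mu\in L^2(0,1)$ denotes the quantile function of $\mu$, and $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|$.

**Silver stepsize.** Let $v(i)$ be the exponent of $2$ in the integer $i\ge1$. The silver schedule is $h_k=\eta_k/L$, where
$$\eta_{i-1}=1+\rho^{v(i)-1}.$$
It begins $\sqrt2,\,2,\,\sqrt2,\,2+\sqrt2$. Its Euclidean guarantee holds whenever $n+1$ is a power of two.

## 3 Function classes and methods: Assumptions and Preliminaries

For $b,\mu,\nu\in N$, set $G_{b,\mu}=\operatorname{Grad}\mathcal F(\mu)\circ T_{b,\mu}$ and
$$\Delta_b(\nu,\mu)=\mathcal F(\nu)-\mathcal F(\mu)-\langle G_{b,\mu},T_{b,\nu}-T_{b,\mu}\rangle_b.$$
As in [PRSB25], $\mathcal F$ is *generalized geodesically convex with base $b$* if $\Delta_b\ge0$. It is *$L$-smooth with base $b$* if $\Delta_b(\nu,\mu)\le\frac L2\|T_{b,\nu}-T_{b,\mu}\|_b^2$ for all $\mu,\nu$. Our examples have a stronger property.

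**Definition 3.1 (Model).** Let $0\le\alpha<L$. An *$(\alpha,L)$-model* of $\mathcal F$ at $b$ is an $\alpha$-strongly convex function $f$ on $L^2(b;\mathbb R^d)$, with $L$-Lipschitz gradient, such that
$$\mathcal F(\mu)=f(T_{b,\mu}),\qquad G_{b,\mu}=\nabla f(T_{b,\mu})\qquad\text{for all }\mu\in N.$$

A model at $b$ gives convexity and $L$-smoothness with base $b$. By [Nes04, Theorem 2.1.5], it also gives
$$\Delta_b(\nu,\mu)\ge\frac1{2L}\|G_{b,\nu}-G_{b,\mu}\|_b^2\qquad\text{for all }\mu,\nu\in N. \tag{3.1}$$
This is the interpolation inequality of [PRSB25], written with optimal maps.

**Definition 3.2 (Function classes).** Every objective comes with a measure $\mu_*\in N$ at which its gradient vanishes.

- $\mathcal C^{\rm all}_{\alpha,L}(N)$ consists of the objectives with an $(\alpha,L)$-model at every base.
- $\mathcal C^{\rm one}_{L}(N)$ consists of those that are generalized geodesically convex with every base and have a $(0,L)$-model at some base.

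In both classes $\mu_*$ is a global minimizer.

**Definition 3.3 (Particle method).** Let $B\in(0,\infty]$. A *$B$-particle trajectory* is a sequence of random vectors $X_0,\dots,X_n$, with laws $\mu_k\in N$, such that almost surely
$$|X_k-X_0|\le\frac BL\max_{j<k}|g_j|\quad(1\le k\le n),\qquad g_j:=\operatorname{Grad}\mathcal F(\mu_j)(X_j). \tag{3.2}$$
We use the convention $\infty\cdot0=0$. A *particle method* is one that produces such a trajectory. It has *bounded coefficients* if it admits a finite $B$ that does not depend on the objective. This $B$ may depend on $n$, $L$ and $\alpha$.

The definition adapts the zero-respecting algorithms of [CDHS20]. It covers every scheme $X_k=X_0-\frac1L\sum_{j<k}c_{kj}g_j$ with $\sum_j|c_{kj}|\le B$, even if the coefficients are adaptive or differ between particles. Examples are WGD and the particle heavy-ball and Nesterov methods started at rest. For the latter, $X_0,\dots,X_{n-1}$ are the query points and $X_n$ is the output.

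As in [PRSB25], we consider trajectories that stay in $N$, so that their gradients are defined.

Two lemmas supply our examples. All proofs are in Appendix A.

**Lemma 3.4 (The line).** Let $f$ be $\alpha$-strongly convex and $L$-smooth on $L^2(0,1)$. Then $\mathcal F(\mu)=f(Q_\mu)$ has an $(\alpha,L)$-model at every base in $\mathcal P_{2,ac}(\mathbb R)$, and
$$\operatorname{Grad}\mathcal F(\mu)\circ Q_\mu=\nabla f(Q_\mu).$$

Thus a WGD step on the line takes a gradient step on $f$ and then sorts the result.

**Lemma 3.5 (Gaussians).** Let $\Phi$ be convex and $L$-smooth on $\mathbb R^d\times\mathbb R^{d\times d}$, with $\Phi(m,AO)=\Phi(m,A)$ for all $O\in SO(d)$. Define
$$\mathcal F(\mathcal N(m,AA^\top))=\Phi(m,A)\qquad(\det A>0).$$
Then $\mathcal F$ has a $(0,L)$-model at every base in $BW(\mathbb R^d)$. A WGD step produces $\mathcal N(m_+,A_+A_+^\top)$, where $(m_+,A_+)=(m,A)-h\nabla\Phi(m,A)$.

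The upper bounds that we will match follow from standard arguments.

**Proposition 3.6 (Constant stepsizes).** Put $D=W_2(\mu_0,\mu_*)$ and run WGD with constant stepsize $h$.

1. If $\mathcal F\in\mathcal C^{\rm all}_{0,L}(N)$ and $h=1/L$, then $\min_{k\le n}\mathcal F(\mu_k)-\mathcal F(\mu_*)\le\frac{LD^2}{2(n+1)}$.
2. If $\mathcal F\in\mathcal C^{\rm one}_{L}(N)$ and $h=1/(2L)$, then $\min_{k\le n}\mathcal F(\mu_k)-\mathcal F(\mu_*)\le\frac{2LD^2}{n+1}$.
3. If $\mathcal F\in\mathcal C^{\rm all}_{\alpha,L}(N)$, $\alpha>0$ and $h=2/(L+\alpha)$, then $W_2(\mu_n,\mu_*)\le q^nD$, where $q=\frac{L-\alpha}{L+\alpha}$.

## 4 Main Results

In each result, one objective defeats all the admissible trajectories. It may depend on the parameters in the statement, including $n$ and $B$.

**Convex case.**

**Theorem 4.1.** Let $d,n\ge1$, $L>0$, $\epsilon\in(0,1)$ and $B<\infty$. There are $\mathcal F\in\mathcal C_L^{\rm one}(\mathcal P_{2,ac}(\mathbb R^d))$ and $\mu_0\ne\mu_*$ such that every $B$-particle trajectory from $\mu_0$ satisfies
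$$\min_{k\le n}\mathcal F(\mu_k)-\mathcal F(\mu_*)\ge(1-\epsilon)\frac{L\,W_2^2(\mu_0,\mu_*)}{2(n+1)}.$$
For $d=1$, the statement holds with $B=\infty$ and $\mathcal F\in\mathcal C^{\rm all}_{0,L}(\mathcal P_{2,ac}(\mathbb R))$.

By Proposition 3.6, the constant is exact for $d=1$ and within a factor of four for every $d$. In the example, $\mu_0$ is a translate of $\mu_*$. Hence $W_2(\mu_0,\mu_*)$ also equals the distance $\|T_{b,\mu_0}-T_{b,\mu_*}\|_b$ used in [PRSB25], for every $b$.

On the line, the objective is a squared penalty on the conditional value at risk. Each gradient reaches only the top $1/(n+1)$ of the mass, so $n$ gradients leave some mass in place. This counting idea comes from the maximum-coordinate function of [NY83]. Goujaud, Taylor and Dieuleveut [GTD22] obtained the same constant for nonsmooth Euclidean functions with a quadratic upper bound. In our setting, the hard function is smooth in the geometry of the problem.

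**Strongly convex case.** In Euclidean space, momentum reduces the dependence on $\kappa$ to $\sqrt\kappa$. For particle methods with bounded coefficients, it remains linear.

**Theorem 4.2.** Let $\alpha>0$, $\kappa=L/\alpha\ge30$, $n\ge1$ and $B<\infty$. There are $\mathcal F\in\mathcal C^{\rm all}_{\alpha,L}(\mathcal P_{2,ac}(\mathbb R))$ and $\mu_0\neq\mu_*$ such that every $B$-particle trajectory from $\mu_0$ satisfies
$$\min_{k\le n}W_2(\mu_k,\mu_*)\ge\tfrac14e^{-20n/\kappa}\,W_2(\mu_0,\mu_*).$$

For WGD we obtain the exact rate, with no restriction on the stepsizes. For $\theta\in(0,1)$, define
$$\varphi_\theta(h)=\sqrt{\theta(1-hL)^2+(1-\theta)(1-h\alpha)^2}.$$

**Theorem 4.3.** Let $0\le\alpha<L$, $\theta,\epsilon\in(0,1)$ and $r>0$. There is $\mathcal F\in\mathcal C^{\rm all}_{\alpha,L}(\mathcal P_{2,ac}(\mathbb R))$, quadratic in the quantile function, with the following property. For every $\mu\in\mathcal P_{2,ac}(\mathbb R)$ with $D:=W_2(\mu,\mu_*)\ge r$ and every $h\in\mathbb R$,
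$$W_2\big((\mathrm{id}-h\operatorname{Grad}\mathcal F(\mu))_\#\mu,\ \mu_*\big)\ge(1-\epsilon)\varphi_\theta(h)D,$$
and $\mathcal F(\mu)-\mathcal F(\mu_*)\ge(1-\epsilon)^2\theta LD^2/2$.

**Corollary 4.4.** Let $0<\alpha<L$, $n\ge1$ and $\epsilon\in(0,1)$. There are $\mathcal F\in\mathcal C^{\rm all}_{\alpha,L}(\mathcal P_{2,ac}(\mathbb R))$ and $\mu_0\neq\mu_*$ such that WGD with any real stepsizes satisfies
$$W_2^2(\mu_n,\mu_*)\ge(1-\epsilon)\,W_2^2(\mu_0,\mu_*)\prod_{k<n}\left[q^2+\alpha L\Big(h_k-\frac2{L+\alpha}\Big)^2\right].$$

Together with Proposition 3.6, this shows that the constant stepsize $2/(L+\alpha)$ is the unique minimax predetermined schedule for the final distance. It also shows that adaptivity gives no worst-case gain.

A Euclidean quadratic has special directions from which no single step contracts by a factor smaller than $q$, as in Kantorovich's analysis of steepest descent [Kan48]. Accelerated schedules escape these directions. We construct a quadratic for which *every monotone function* is nearly such a direction. Sorting then returns WGD to the worst case after each step.

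**Bures–Wasserstein space.** The next bound shows that the obstruction is present even in finite-dimensional families with affine gradient fields.

**Theorem 4.5.** Let $d,n\ge1$, $L>0$ and $B<\infty$. There are $\mathcal F\in\mathcal C^{\rm all}_{0,L}(BW(\mathbb R^d))$ and $\mu_0\ne\mu_*$ such that WGD with any stepsizes $h_k\in[0,B/L]$ satisfies
$$\min_{k\le n}\mathcal F(\mu_k)-\mathcal F(\mu_*)\ge10^{-4}\,\frac{L\,W_2^2(\mu_0,\mu_*)}{n}.$$
For $d=1$, one example works for all nonnegative stepsizes.

Here a long step sends one standard deviation through zero, and it comes back large. The objective is designed so that reducing it again moves the mean backwards, which cancels the progress of the long step.

## 5 Applications

### 5.1 Silver stepsize on the 2-Wasserstein space

**Corollary 5.1.** There are $\mathcal F\in\mathcal C^{\rm all}_{0,L}(\mathcal P_{2,ac}(\mathbb R))$ and $\mu_0\ne\mu_*$ such that all iterates of silver stepsize WGD have densities and, for every $n\ge0$,
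$$\mathcal F(\mu_n)-\mathcal F(\mu_*)\ge\frac L5\cdot\frac{2^{n/5}}{(n+1)^{\log_2\rho}}\,W_2^2(\mu_0,\mu_*).$$

This limits the scope of [PRSB25, Corollary 5.1]. The proof given there takes the map from $b$ to $\mu_k$ to be a composition of gradient steps. Under that reading, the interpolation inequality is a hypothesis on possibly non-optimal couplings. Convex smooth potential energies satisfy it, so their acceleration is unaffected.

With optimal maps, as in generalized geodesic convexity and smoothness, the statement is false. Our example satisfies (3.1) at every base. It also meets the density hypotheses of that corollary, because its gradients take countably many values. The same example contradicts Corollary 6.1 in the first arXiv version of [PRSB25].

### 5.2 Where acceleration remains possible

Our results are not lower bounds for arbitrary oracle algorithms. Given access to a model, the method of [NNP+26] projects onto the cone of optimal maps and attains $O(1/n^2)$. Theorem 4.1 shows that some operation beyond (3.2) is necessary for this.

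For $d\ge2$, the class $\mathcal C^{\rm one}_L$ in Theorem 4.1 cannot be replaced by $\mathcal C^{\rm all}_{0,L}$. This follows from a theorem of [CSS23]: for $d\ge2$, a continuous geodesically convex functional on $\mathcal P_2(\mathbb R^d)$ is convex as a function of a random variable. A member $\mathcal F$ of $\mathcal C^{\rm all}_{0,L}$ is Lipschitz on bounded sets, so it extends continuously to $\mathcal P_2(\mathbb R^d)$. The theorem applies both to $\mathcal F$ and to $\frac L2\int|x|^2d\mu-\mathcal F$. Thus $X\mapsto\mathcal F(\operatorname{law}X)$ is convex and $L$-smooth, and the accelerated methods of [TLG26] apply. Theorem 4.5 shows that smoothness among Gaussians alone does not give WGD the same benefit.

## 6 Conclusion

Convexity and smoothness along generalized geodesics give WGD its classical rates, but they do not suffice to accelerate it. On the line, the best-iterate rate and the linear rate are optimal with their exact constants. Our examples use measures close to singular ones, which these hypotheses allow.

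Three questions remain. (1) Is $q^n$ the exact rate on the line for all particle methods? (2) Does Theorem 4.5 extend to negative stepsizes, or to unbounded ones when $d\ge2$? (3) What is the sharp constant in Theorem 4.1 for $d\ge2$?

## Appendix A: Deferred proofs

### A.1 Deferred proofs for Section 3

**Proof of Lemma 3.4.** Since $b$ has no atoms, $T\mapsto T\circ Q_b$ is a linear isometry from $L^2(b)$ onto $L^2(0,1)$. It sends $T_{b,\mu}$ to $Q_\mu$. Taking $b=\mu$ and expanding $f$ at $Q_\mu$ gives the gradient formula. For general $b$, it follows that $G_{b,\mu}\circ Q_b=\nabla f(Q_\mu)$. Hence $T\mapsto f(T\circ Q_b)$ is a model. ∎

**Proof of Lemma 3.5.** Two factors of the same covariance with positive determinants differ by a rotation on the right, so $\mathcal F$ is well defined. Invariance gives $\nabla_A\Phi(m,AO)=\nabla_A\Phi(m,A)O$. Differentiating the invariance in $O$ shows that $A^\top\nabla_A\Phi$ is symmetric. Therefore $S=\nabla_A\Phi\,A^{-1}$ is symmetric and independent of the factor. Define the tangent vector
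$$g_\mu(x)=\nabla_m\Phi+S(x-m).$$

Fix $b=\mathcal N(m_b,C^2)$ with $C\succ0$. Identify the affine map $x\mapsto m+M(x-m_b)$ with $(m,MC)$. This is an isometry for the norm of $L^2(b;\mathbb R^d)$. Let $f$ be $\Phi$ composed with the orthogonal projection onto affine maps.

The optimal map $T_{b,\mu}$ has $M\succ0$, so $\det(MC)>0$ and $f(T_{b,\mu})=\mathcal F(\mu)$. Moreover, $g_\mu\circ T_{b,\mu}$ corresponds to $(\nabla_m\Phi,SMC)=\nabla\Phi(m,MC)$. The case $b=\mu$ shows that $g_\mu=\operatorname{Grad}\mathcal F(\mu)$. The general case then shows that $f$ is a model. The update formula follows from $(I-hS)A=A-h\nabla_A\Phi$. ∎

**Proof of Proposition 3.6.** Write $g=\operatorname{Grad}\mathcal F(\mu_k)$, $T=T_{\mu_k,\mu_*}$, $D_k=W_2(\mu_k,\mu_*)$ and $e_k=\mathcal F(\mu_k)-\mathcal F(\mu_*)$. The maps $\mathrm{id}-hg$ and $T$ couple $\mu_{k+1}$ with $\mu_*$, so
$$D_{k+1}^2\le\|\mathrm{id}-hg-T\|_{\mu_k}^2=D_k^2-2h\langle g,\mathrm{id}-T\rangle_{\mu_k}+h^2\|g\|_{\mu_k}^2.$$

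In case 1, (3.1) with base $\mu_k$ gives $\langle g,\mathrm{id}-T\rangle\ge e_k+\|g\|^2/(2L)$. Hence $D_{k+1}^2\le D_k^2-2e_k/L$.

In case 2, convexity gives $\langle g,\mathrm{id}-T\rangle\ge e_k$, and (3.1) for $\Delta_b(\mu_k,\mu_*)$ gives $\|g\|^2\le2Le_k$. Hence $D_{k+1}^2\le D_k^2-e_k/(2L)$. Summing over $k=0,\dots,n$ proves both cases.

In case 3, let $f$ be the model at $\mu_k$. The map $x\mapsto x-h\nabla f(x)$ is $q$-Lipschitz and fixes $T$. Thus $D_{k+1}\le qD_k$. ∎

### A.2 Deferred proofs for Section 4

#### A.2.1 Proof of Theorem 4.1

**The objective.** Let $p=1/(n+1)$, $s\in(0,1)$ and $0\le r\le s/2$. Let $\Xi$ be uniform on the unit ball. Let $\nu$ be the law of $\beta e_1+r\Xi$, where $\beta$ is an independent Bernoulli variable with mean $p$. The second moment $m$ of $\nu$ satisfies $p\le m\le p+r^2\le1$.

We use the maximal correlation functional (see [EGH12]),
$$C(\mu)=\max_{X\sim\mu,\,Y\sim\nu}\mathbb E\langle X,Y\rangle=\frac12\Big(\int|x|^2d\mu+m-W_2^2(\mu,\nu)\Big).$$
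Its gradient is $T_{\mu,\nu}$. Let $\mu_*$ and $\mu_0$ be the laws of $s\Xi$ and $e_1+s\Xi$. Then $W_2(\mu_0,\mu_*)=1$ and $0\le C(\mu_*)\le s$. Define
$$\mathcal F(\mu)=\frac L{2m}\big(C(\mu)-C(\mu_*)\big)_+^2.$$
Its value and gradient vanish at $\mu_*$.

**Membership in the class.** For any base $b$, the maps $T_{b,\mu'}$ and $T_{\mu,\nu}\circ T_{b,\mu}$ couple $\mu'$ with $\nu$. Therefore
$$C(\mu')\ge C(\mu)+\langle T_{\mu,\nu}\circ T_{b,\mu},\,T_{b,\mu'}-T_{b,\mu}\rangle_b.$$
Since $\mathcal F$ is a nondecreasing convex function of $C$, it is generalized geodesically convex with every base.

If $r>0$, then $\nu$ has a density, $C(\mu)=\langle T_{\nu,\mu},\mathrm{id}\rangle_\nu$, and $T_{\mu,\nu}\circ T_{\nu,\mu}=\mathrm{id}$. Since $\|\mathrm{id}\|_\nu^2=m$, the function
$$T\mapsto\frac L{2m}\big(\langle T,\mathrm{id}\rangle_\nu-C(\mu_*)\big)_+^2$$
is a $(0,L)$-model at $\nu$.

If $d=1$ and $r=0$, then $C(\mu)=\int_{1-p}^1Q_\mu$ and $m=p$. Lemma 3.4 gives a model at every base.

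**Some mass barely moves.** We have $g_j=\lambda_jY_j$, where $Y_j=T_{\mu_j,\nu}(X_j)$ has law $\nu$ and
$$0\le\lambda_j\le L\|X_j\|_{L^2}/\sqrt m.$$
The event that $|Y_j|\le r$ for all $j<n$ has probability at least $1-np=p$. Choose a subevent $E$ of probability exactly $p$.

For $d=1$, take $r=0$. Then $X_k=X_0$ on $E$ for every $k\le n$, even if $B=\infty$.

For general $d$ and finite $B$, (3.2) gives $\|X_k\|_{L^2}\le2+B\sum_{j<k}\|X_j\|_{L^2}$. Hence $\|X_k\|_{L^2}\le\Lambda:=2(1+B)^n$. Choose $r\in(0,s/2]$ with $B\Lambda r/\sqrt p\le s$. This choice does not depend on the trajectory, and it gives $|X_k-X_0|\le s$ on $E$.

In both cases $\langle X_k,e_1\rangle\ge1-2s$ on $E$. Couple $X_k$ with $\mathbf 1_Ee_1+r\Xi'$, where $\Xi'$ is an independent copy of $\Xi$. This yields $C(\mu_k)\ge p(1-2s)\ge p-s$, so
$$\mathcal F(\mu_k)\ge\frac{L(p-2s)_+^2}{2(p+s^2)}.$$
For small $s$, this is at least $(1-\epsilon)Lp/2$. ∎

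#### A.2.2 Proof of Theorem 4.2

We arrange the mass in clusters that can only be moved one after another, each at a cost of order $\kappa$ steps. The objective uses a smoothed maximum of linear functions, a device familiar from [GN15].

**The objective.** Scale so that $\alpha=1$ and $L=\kappa$. Put
$$M=\lfloor(\kappa-1)/14\rfloor\ge\kappa/28,\qquad J=\lfloor n/M\rfloor+2,\qquad\beta=2^{-J}/36.$$
Split $(0,1)$ into consecutive intervals $I_1,\dots,I_J$ of length $1/J$. Let $S_j$ be the rightmost subinterval of $I_j$ of length $1/(MJ)$, and let $E_j=I_j\cup\dots\cup I_J$.

For $R\ge2$ and $s\in(0,\beta]$, to be chosen later, define on $I_j$
$$a(t)=2^{-j},\qquad Q_0(t)=jR+st,\qquad Q_*(t)=Q_0(t)-a(t).$$
Both $Q_0$ and $Q_*$ are quantile functions of measures with densities, which we call $\mu_0$ and $\mu_*$. Set
$$w_j=3Ma\mathbf 1_{S_j}-a\mathbf 1_{E_j}\quad(j\le J),\qquad w_{J+1}=0,\qquad K=\operatorname{conv}\{w_1,\dots,w_{J+1}\}.$$
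Writing $x=Q-Q_*$, define
$$f(Q)=\frac12\|x\|^2+\max_{w\in K}\Big\{\langle w,x\rangle-\frac{\|w\|^2}{2(\kappa-1)}\Big\}.$$
Its gradient is $x+\operatorname{Proj}_K((\kappa-1)x)$. So $f$ is $1$-strongly convex and $\kappa$-smooth, and $\nabla f(Q_*)=0$. By Lemma 3.4, $\mathcal F(\mu)=f(Q_\mu)$ lies in the required class.

**Lemma A.1.** Let $Q\in L^2(0,1)$ be nondecreasing and let $j<J$. Suppose that $Q\ge Q_0-\beta$ on $S_j$ and $|Q-Q_0|\le\beta$ on $E_{j+1}$. Then $\nabla f(Q)=Q-Q_0$ on $E_j\setminus S_j$.

*Proof.* The function $Q$ is nondecreasing, and $Q_*$ varies by at most $\beta$ on $I_j$. So the average of $x$ on $I_j$ is at most its average on $S_j$ plus $\beta$. With the hypotheses, this gives
$$J\langle w_j,x\rangle\ge\tfrac53\,4^{-j}-4\beta\,2^{-j},\qquad J\langle w_l,x\rangle\le\tfrac12\,4^{-j}+2\beta\,2^{-j}\quad(l>j).$$
Hence $J\langle w_j-w_l,x\rangle\ge4^{-j}$ for $l>j$.

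Direct calculation gives $J\|w_i\|^2\le9M4^{-i}$ for all $i$, and $J\|w_i\mathbf 1_{E_j}\|^2\le\frac43\,4^{-j}$ for $i<j$. Thus every $w\in K$ satisfies $J\|w\mathbf 1_{E_j}\|^2\le9M4^{-j}$. Since $w_j-w_l$ is supported in $E_j$, Cauchy–Schwarz gives
$$J\langle w_j-w_l,w\rangle\le\tfrac{27}2M4^{-j}<(\kappa-1)4^{-j}.$$

Now let $w=\operatorname{Proj}_K((\kappa-1)x)$, written as a convex combination $\sum_i\lambda_iw_i$. We have shown that $\langle w_j-w_l,(\kappa-1)x-w\rangle>0$ for $l>j$. If $\lambda_l>0$, the point $w+\lambda_l(w_j-w_l)\in K$ would violate the projection inequality. Therefore $w\in\operatorname{conv}\{w_1,\dots,w_j\}$. Each of these functions equals $-a$ on $E_j\setminus S_j$, and $x-a=Q-Q_0$. ∎

**The clusters stay separated.** Write $Q_k=Q_{\mu_k}$. Let $U_k$ be the distribution function of $\mu_k$ evaluated at $X_k$. Then $U_k$ is uniform, $X_k=Q_k(U_k)$, and $g_k=\nabla f(Q_k)(U_k)$. Call the event $\{U_0\in I_j\}$ *cluster $j$*. Define
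$$R_0=0,\qquad R_{k+1}=(1+B)(R_k+2+2M),\qquad R=2R_n+2.$$

Suppose that $|X_k-X_0|\le R_k$. The clusters then occupy disjoint intervals in their original order, so $U_k\in I_j$ on cluster $j$. Consequently,
$$|(Q_k-Q_0)(U_k)|\le|X_k-X_0|+s. \tag{A.1}$$
Since $|a|\le1/2$ and $|w|\le3M/2$ for $w\in K$, we get $|g_k|\le R_k+2+2M$. By (3.2) and induction, $|X_k-X_0|\le R_k$ and (A.1) hold for all $k\le n$.

**The last cluster barely moves.** Let $j(k)=1+\lfloor k/M\rfloor$, so $j(k)<J$ for $k\le n$. Call a particle *fresh at time $k$* if one of the following holds:

- it lies in a cluster $l>j(k)$;
- it lies in cluster $j=j(k)$, and $U_i\notin S_j$ for all $(j-1)M\le i<k$.

The second condition involves at most $M-1$ times. So at least a fraction $1/M$ of cluster $j(k)$ is fresh. Also, a particle that is fresh at time $k+1$ is fresh at time $k$ and has $U_k\in E_{j(k)}\setminus S_{j(k)}$.

Set $c_0=0$, $c_{k+1}=(1+B)(c_k+1)$ and $s=\beta/(c_n+1)$. We claim that particles fresh at time $k$ satisfy $|X_k-X_0|\le c_ks$.

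Assume this up to time $k$, and put $j=j(k)$. At least a fraction $1/M$ of cluster $j$ lies at or above $jR-c_ks$. Hence $Q_k\ge Q_0-\beta$ on $S_j$. By (A.1), $|Q_k-Q_0|\le\beta$ on $E_{j+1}$. Lemma A.1 therefore applies at time $k$, and likewise at all earlier times. With (A.1), it shows that a particle fresh at time $k+1$ has $|g_i|\le(c_i+1)s$ for every $i\le k$. Then (3.2) proves the claim at time $k+1$.

Cluster $J$ is always fresh, so $Q_k-Q_*\ge2^{-J}-\beta$ on $I_J$. Also $\|Q_0-Q_*\|^2\le1/(3J)$. For all $k\le n$, we conclude that
$$\frac{W_2(\mu_k,\mu_*)}{W_2(\mu_0,\mu_*)}\ge\sqrt3\,(2^{-J}-\beta)\ge2^{-J}\ge\tfrac14\,2^{-28n/\kappa}\ge\tfrac14e^{-20n/\kappa}.\qquad∎$$

#### A.2.3 Proofs of Theorem 4.3 and Corollary 4.4

Fix $\gamma\in(0,1)$. Let $t_j=\frac12(1+\gamma)^j$ for integers $j\le0$, and $t_j=1-t_{-j}$ for $j>0$. The *blocks* $[t_j,t_{j+1})$ partition $(0,1)$, and
$$t_{j+1}-t_j\le\gamma\min(t_j,1-t_{j+1}).$$
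Let $\Pi$ be the operator that averages over each block.

**Lemma A.2.** Every nondecreasing $Q\in L^2(0,1)$ satisfies $\|Q-\Pi Q\|\le\sqrt{2\gamma}\,\|Q\|$.

*Proof.* First let $Q\ge0$, and put $a_j=Q(t_j)$. Then
$$\|Q-\Pi Q\|^2\le\sum_j(t_{j+1}-t_j)(a_{j+1}-a_j)^2\le\gamma\sum_j(1-t_{j+1})(a_{j+1}^2-a_j^2).$$
The last sum equals $\int_0^1\sum_{j:\,t_{j+1}\le t}(a_{j+1}^2-a_j^2)\,dt$, which is at most $\|Q\|^2$ by telescoping.

By symmetry, the same bound holds for nonnegative nonincreasing functions. In general, write $Q=Q_+-Q_-$ and use $\|Q_+\|+\|Q_-\|\le\sqrt2\|Q\|$. ∎

**Proof of Theorem 4.3.** In each block, select the rightmost subinterval of relative length $\theta$. Let $P$ be the orthogonal projection onto the closed span of the indicators of these subintervals. Every $y$ that is constant on blocks satisfies
$$\|Py\|=\sqrt\theta\,\|y\|,\qquad\|(I-P)y\|=\sqrt{1-\theta}\,\|y\|. \tag{A.2}$$
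Let $A=LP+\alpha(I-P)$, let $\mu_*$ have quantile function $Q_*(t)=\gamma rt$, and set
$$\mathcal F(\mu)=\tfrac12\langle Q_\mu-Q_*,A(Q_\mu-Q_*)\rangle.$$
Lemma 3.4 places $\mathcal F$ in the required class.

Let $x=Q_\mu-Q_*$ with $\|x\|=D\ge r$. Then $\|Q_*\|\le\gamma D$ and $\|Q_\mu\|\le2D$. Lemma A.2 gives
$$\|x-\Pi Q_\mu\|\le\gamma D+2\sqrt{2\gamma}\,D\le4\sqrt\gamma\,D.$$
Apply (A.2) to $y=\Pi Q_\mu$. If $\gamma$ is small in terms of $\theta$ and $\epsilon$, we obtain
$$\|Px\|\ge(1-\tfrac\epsilon2)\sqrt\theta\,D,\qquad\|(I-P)x\|\ge(1-\tfrac\epsilon2)\sqrt{1-\theta}\,D.$$
The bound on $\mathcal F$ follows from $\mathcal F(\mu)\ge\frac L2\|Px\|^2$. Moreover, for all real $h$,
$$\|x-hAx\|^2=(1-hL)^2\|Px\|^2+(1-h\alpha)^2\|(I-P)x\|^2\ge(1-\tfrac\epsilon2)^2\varphi_\theta(h)^2D^2.$$

The next iterate $\mu_+$ is the law of $Q_*+x-hAx$. The triangle inequality through the Dirac mass at zero gives
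$$W_2(\mu_+,\mu_*)\ge\|Q_*+x-hAx\|-\|Q_*\|\ge\|x-hAx\|-2\gamma D.$$
Since $\alpha<L$, we have $\min_h\varphi_\theta(h)>0$. Requiring also $4\gamma\le\epsilon\min_h\varphi_\theta(h)$ finishes the proof. ∎

**Proof of Corollary 4.4.** Take $\theta=\alpha/(L+\alpha)$. Expanding gives
$$\varphi_\theta(h)^2=q^2+\alpha L\Big(h-\frac2{L+\alpha}\Big)^2.$$
Choose $\epsilon'>0$ with $(1-\epsilon')^{2n}\ge1-\epsilon$. Apply Theorem 4.3 with $\epsilon'$ and $r=((1-\epsilon')q)^n$, and start at distance one from $\mu_*$. By induction, $W_2(\mu_k,\mu_*)\ge((1-\epsilon')q)^k\ge r$ for $k\le n$. So the one-step bound applies at each of the $n$ steps, and we multiply these bounds. ∎

#### A.2.4 Proof of Theorem 4.5

By scaling the objective, we may take $L=8$. Put $\delta^2=1/(16n)$.

**The objective.** Define $\xi(s)=0$ for $s\le0$, $\xi(s)=s^2/2$ for $0\le s\le1$, and $\xi(s)=s-\frac12$ for $s\ge1$. For $z\in\mathbb R^d$, let $\ell(z)=\xi(|z|)+\frac12$. Both $\xi$ and $\ell$ are convex, $1$-Lipschitz and $1$-smooth. Set
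$$\Psi(u,z,y)=u+\ell(z+y)+\xi(\ell(z)-3u)-3.$$
This function is jointly convex, and $|\nabla_y\Psi|\le1$.

Let $d\ge2$. For a full-rank $Z\in\mathbb R^{(d-1)\times d}$, let $\mathbf n(Z)$ be the unit row vector orthogonal to its rows that completes them to a positively oriented basis. Choose a smooth function $\chi$, compactly supported in the positive definite matrices, that equals one near $\{\zeta^2I:\frac12\le\zeta\le1\}$. Put
$$y(Z)=\chi(ZZ^\top)\,\mathbf n(Z),\qquad K(Z)=c\Big(\sqrt{1+\|Z\|_F^2}-\sqrt d\Big).$$
Extended by zero, $y$ is smooth and compactly supported. The Hessian of $K/c$ is everywhere positive definite. So we can fix $c=c(d)>0$ such that $K+\langle e,y\rangle$ is convex for every $|e|\le1$.

For $d=1$, there is no variable $Z$, and we set $y=1$ and $K=0$.

Define
$$\Gamma(u,z,Z)=\Psi(u,z,y(Z))+K(Z).$$
The function $\Psi$ is a supremum of affine functions whose $y$-coefficients have norm at most one. By the choice of $c$, $\Gamma$ is a supremum of convex functions, and hence convex.

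For a $d\times d$ matrix $A$, let $a$ be its last row and $A'$ its other rows. With $R\ge1$ to be chosen, set
$$\Phi(m,A)=\delta^2\,\xi\big(\Gamma(m_1,\,a/\delta,\,A'/R)\big).$$
This function is convex. It is invariant under $A\mapsto AO$ for $O\in SO(d)$, because $y(ZO)=y(Z)O$.

**Smoothness.** The gradient of $\xi\circ\Gamma$ is globally Lipschitz, with a constant depending only on $d$. Hence the blocks of the Hessian of $\Phi$ that involve $A'$ are $O_d(1/R)$. In a unit direction $(\dot u,\dot a)$ of the variables $(m_1,a)$, the second derivative is almost everywhere at most
$$(2\delta|\dot u|+2|\dot a|)^2+2|\dot a|^2+(3\delta|\dot u|+|\dot a|)^2\le7+13\delta^2<8.$$
The first term comes from the outer $\xi''$, and the others from the Hessian of $\Psi$. Thus $\Phi$ is $8$-smooth for large $R$. Let $\mathcal F$ be the functional given by Lemma 3.5.

**The iterates.** Consider the Gaussians with
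$$m=ue_1,\qquad A=\operatorname{diag}(R\zeta,\dots,R\zeta,\delta t),\qquad t>0,\quad\tfrac12\le\zeta\le1.$$
At these points $y=e_d$, and
$$\Gamma=u+t-2+\xi(\ell(te_d)-3u)+K. \tag{A.3}$$
Let $\mu_*$ correspond to $(u,t,\zeta)=(1,1,1)$, and $\mu_0$ to $(8,1,1)$. At $\mu_*$ we have $\Gamma=0$, so $\mathcal F$ and its gradient vanish there. Also $W_2(\mu_0,\mu_*)=7$.

Write $\omega=\xi'(\ell(te_d)-3u)\in[0,1]$. Then
$$\partial_u\Psi=1-3\omega,\qquad\nabla_z\Psi=(1+\omega\min(t,1))e_d,\qquad\nabla_y\Psi=e_d.$$
Near these points $|y|=1$, so the derivatives of $y$ are orthogonal to $y=e_d$. It follows that $\nabla_Z\Gamma=\nabla K$, which is a multiple of $Z$.

By Lemma 3.5, a WGD step preserves the diagonal form above and decreases $\zeta$ by at most $h\delta^2c/R^2$. Choose $R$ so large that $\zeta\ge\frac12$ and $K\ge-\frac12$ throughout any $n$ steps with $h\le B/8$. This is the only use of $B$, and it is not needed for $d=1$.

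Passing again to a factor with positive determinant, the other two coordinates become
$$u_+=u-\delta^2\sigma p,\qquad t_+=|t-\sigma|,$$
where
$$\sigma=h\,\xi'(\Gamma)(1+\omega\min(t,1))\ge0,\qquad p=\frac{1-3\omega}{1+\omega\min(t,1)}\le1.$$

**A slowly decreasing quantity.** Let $V=u+\delta^2t$, and suppose that $V\ge1$.

If $t\ge\max(1,3u+1)$, then $\omega=1$ and $p=-1$. Hence
$$V_+=u+\delta^2(\sigma+|t-\sigma|)\ge V.$$

Otherwise $t\le4V$. Using $p\le1$ and $|t-\sigma|\ge\sigma-t$, we get
$$V_+\ge V-2\delta^2t\ge(1-8\delta^2)V=\Big(1-\frac1{2n}\Big)V.$$

Since $V_0\ge8$, induction gives $V_k\ge8(1-\frac1{2n})^k\ge4$ for $k\le n$. By (A.3), $\Gamma\ge V_k-\frac52\ge\frac32$ at each iterate. Therefore
$$\mathcal F(\mu_k)-\mathcal F(\mu_*)\ge\delta^2=\frac1{16n}=\frac{L\,W_2^2(\mu_0,\mu_*)}{6272\,n}.\qquad∎$$

### A.3 Deferred proof for Section 5

**Proof of Corollary 5.1.** Take $\alpha=0$ and $\theta=\frac12$. With $y_i=\eta_{i-1}-1=\rho^{v(i)-1}$, we have
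$$\varphi_\theta(h_{i-1})^2=\frac{1+y_i^2}2\ge y_i.$$
For odd $i$, the left side equals $\sqrt2\,y_i$, because $\rho+\rho^{-1}=2\sqrt2$.

Legendre's formula gives $\sum_{i\le n}(v(i)-1)=-s_2(n)$. Here $s_2(n)\le\log_2(n+1)$ is the number of ones in the binary expansion of $n$. Hence
$$\prod_{k<n}\varphi_\theta(h_k)^2\ge2^{n/4}(n+1)^{-\log_2\rho}.$$

Apply Theorem 4.3 with
$$(1-\epsilon)^2=2^{-1/20},\qquad r^2=\inf_{n\ge0}2^{n/5}(n+1)^{-\log_2\rho}>0,$$
and start at distance one from $\mu_*$. Since $\alpha=0$, each gradient takes countably many values. Each step therefore translates countably many pieces of the measure, which preserves absolute continuity.

By induction,
$$W_2^2(\mu_n,\mu_*)\ge2^{-n/20}\prod_{k<n}\varphi_\theta(h_k)^2\ge2^{n/5}(n+1)^{-\log_2\rho}\ge r^2$$
for all $n$. The second bound in Theorem 4.3 completes the proof, since $2^{-1/20}/4>1/5$. ∎
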